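# Signal Bound Disturbance Attenuation Regulator: Limits and Sharp Rates for the Multiplier and the Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds the limit of the finite horizon signal bound disturbance attenuation regulator (SiDAR) and the rate at which it is approached. The system is assumed stabilizable and detectable, with a disturbance that affects the stage cost. The terminal penalty is any positive semidefinite matrix. As the horizon $N$ grows, the optimal multiplier and cost converge at rate $O(N^{-2})$ and the first control at rate $O(N^{-1})$, uniformly on bounded sets of states. The limit solves the steady-state problem with one additional lower bound on the multiplier. Convergence is exponential when this bound exceeds the noncausal attenuation level.

For degenerate systems with positive definite weights and a terminal penalty no larger than the steady-state matrix at the origin, the error at the origin has exact order $N^{-2p}$, where the integer $p$ is read from a frequency response. The case $p=1$ occurs, so the rate $N^{-2}$ cannot be improved. Examples show that the Riccati matrix need not approach its steady-state value, even for nondegenerate systems.

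## 1 Introduction

The signal bound disturbance attenuation regulator (SiDAR) is the state feedback that minimizes the worst quadratic cost of a linear system over all disturbances with a given energy budget. On a finite horizon it reduces to a Riccati recursion and a convex optimization over one multiplier [8, 12].

Mannini and Rawlings [13] study this solution as the horizon grows, assuming positive definite weights and the range condition $\mathcal R(G)\subseteq\mathcal R(B)$. Their Propositions 12 and 15 state that it tends to the steady-state solution for nondegenerate systems, and outside a region containing the origin for degenerate systems. Inside that region they state that the limit differs from the steady-state solution, and they report convergence of the multiplier to its steady-state value only as a numerical observation. No rates are given. This leaves three questions: (i) what is the limit for general data? (ii) how fast is it reached? (iii) what makes degenerate systems slow?

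The difficulty is that the optimal multiplier can tend to the critical level at which the recursion ceases to exist. We therefore compare the finite and infinite horizon problems at slightly different multipliers. Up to an exponentially small error, truncating the horizon has no more effect than scaling the multiplier by $1+O(N^{-2})$.

The contributions are:

- the limit of the multiplier, cost and first control at every state, with rates $N^{-2}$, $N^{-2}$ and $N^{-1}$, for stabilizable and detectable systems whose disturbance affects the stage cost, with no range condition and any terminal penalty (Proposition 6)
- frequency domain conditions for exponential convergence (Propositions 6 and 8)
- the exact order of the error at the origin for degenerate systems with definite weights and a terminal penalty at most the steady-state matrix; when the penalty is strictly smaller or equal, also the exact constant and a proof of the turnpike (Proposition 9)
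- two examples showing that Proposition 12 of [13] needs further hypotheses

Convergence of the game Riccati recursion at a fixed level above the critical one is classical [1], and [2] treats its dependence on the boundary condition in continuous time. A game with an energy bound and nonzero initial state is also studied in [4]. The closest rates concern Toeplitz matrices. Tu, Boczar and Recht [15], building on work of Böttcher and Grudsky, bound the finite horizon error in the gain of a fixed stable single-input, single-output system by $O(N^{-2})$. That setting has no control, initial state or terminal penalty. The constants $\Lambda_p$ below are those of Kac, Murdock and Szegő [11] and Parter [14] for scalar symbols; see [3]. Our use of polynomial approximation is in the spirit of the analysis of trust region problems by Carmon and Duchi [5].

Section 2 sets up the finite horizon problem and Section 3 the steady-state problem. Section 4 states the convergence results, Section 5 gives examples, and Section 6 is a summary. All proofs are in the appendix.

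*Notation:* $|\cdot|$ is the two-norm of a vector or the induced norm of a matrix or operator, and $\|\cdot\|$ is the two-norm of a signal. A prime denotes the transpose. For complex vectors $v^*$ is the conjugate transpose, and $|v|_M^2=v^*Mv$. The Loewner order is $\preceq$ and the spectral radius is $\rho(\cdot)$. Block $(i,j)$ of $M$ is $M(i,j)$. The constants $c>0$ and $\tau\in(0,1)$ may change from line to line. Unless stated otherwise, they depend only on $(A,B,G,Q,R,P_f)$.

## 2 Problem Setup and Finite Horizon Preliminaries

### 2.1 Problem Set Up

The system and cost are
$$
x^+=Ax+Bu+Gw,\qquad V(x_0,\mathbf u,\mathbf w)=\frac12\sum_{k=0}^{N-1}\big(|x_k|_Q^2+|u_k|_R^2\big)+\frac12|x_N|_{P_f}^2
$$
with $x\in\mathbb R^n$, $Q\succeq0$, $R\succ0$ and $P_f\succeq0$. For a budget $\alpha>0$, normalized as in the Bellman recursion of [12], the SiDAR is
$$
V_N^*(x_0)=\min_{u_0}\max_{w_0}\cdots\min_{u_{N-1}}\max_{w_{N-1}}\frac{V(x_0,\mathbf u,\mathbf w)}{\alpha},\qquad \|\mathbf w\|^2\le\alpha. \tag{1}
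$$
Throughout, $\xi=x_0/\sqrt\alpha$.

**Assumption 1.** *$(A,B)$ is stabilizable, $(A,Q)$ is detectable, and $QA^kG\ne0$ for some $k\ge0$.*

The last condition says that the disturbance affects the stage cost. The assumptions of [13] imply Assumption 1.

### 2.2 Finite Horizon Solution

Put $S(\lambda)=BR^{-1}B'-GG'/\lambda$. For $P\succeq0$ and $\lambda>|G'PG|$, the matrix $Y(\lambda,P)=P(I+S(\lambda)P)^{-1}$ satisfies
$$
y'Y(\lambda,P)y=\min_u\max_w\big(|u|_R^2-\lambda|w|^2+|y+Bu+Gw|_P^2\big) \tag{2}
$$
with minimizer $u=-R^{-1}B'Yy$. Thus $Y$ is positive semidefinite, nondecreasing in $P$ and nonincreasing in $\lambda$. Taking $y=Bv$ and $u=-v$ gives
$$
B'Y(\lambda,P)B\preceq R. \tag{3}
$$
The Riccati recursion, indexed by the number of remaining stages, is
$$
P_0=P_f,\qquad Y_k(\lambda)=Y(\lambda,P_{k-1}(\lambda)),\qquad P_k(\lambda)=Q+A'Y_k(\lambda)A.
$$
Call $\lambda$ *admissible* for horizon $N$ if $\lambda>|G'P_k(\lambda)G|$ for all $k<N$. By Lemma 12 the admissible multipliers form an interval $(\gamma_N,\infty)$, with $\gamma_N$ nondecreasing and bounded. Set
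$$
\gamma_\infty=\lim_{N\to\infty}\gamma_N.
$$
In the notation of [13], $\gamma_N$ is the feasibility bound $\lambda_1$ and $\Pi_k=P_{N-k}$. A function of $\lambda$ is extended to the left endpoint of its domain by its right limit.

The next result is Proposition 7 of [12] without the range condition. It is a preliminary, and the randomization in its proof goes back to Didinsky and Başar [8].

**Proposition 2 (Finite horizon SiDAR).** *The function $L_N(\lambda)=\frac12\xi'P_N(\lambda)\xi+\frac\lambda2$ has a unique minimizer $\lambda_N^*$ on $[\gamma_N,\infty)$, and $V_N^*=L_N(\lambda_N^*)$. Every optimal policy for (1) starts with*
$$
u_N^*=-\lim_{\lambda\downarrow\lambda_N^*}R^{-1}B'Y_N(\lambda)Ax_0.
$$

**Proof sketch.** Linear feedback gives the upper bound. A random choice between at most two disturbance sequences gives the lower bound. See Section 7.1.

## 3 Steady-state SiDAR

### 3.1 Steady-state problem

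Call a pair $(\lambda,\Pi)$ with $\Pi\succeq0$ *feasible* if, for some gain $K$,
$$
|x|_Q^2+|Kx|_R^2-\lambda|w|^2+|(A+BK)x+Gw|_\Pi^2\le|x|_\Pi^2\quad\text{for all }x,w. \tag{4}
$$
For $\Pi\succ0$ this is the linear matrix inequality (LMI) of [13, Lemma 26]. The steady-state SiDAR minimizes $\frac12\xi'\Pi\xi+\frac\lambda2$ over feasible pairs. Let $\bar\gamma$ be the infimum of the feasible $\lambda$.

We also need the level achieved by a controller that knows the whole disturbance in advance. With complex $x,u,w$, define
$$
\varphi(\theta)=\max_{|w|=1}\ \min\big\{|x|_Q^2+|u|_R^2:\ e^{i\theta}x=Ax+Bu+Gw\big\},\qquad \gamma_{\rm nc}=\max_\theta\varphi(\theta).
$$
We call $\gamma_{\rm nc}$ the *noncausal level*. If $Q\succ0$, then
$$
\varphi(\theta)=|G'\Omega(e^{i\theta})^{-1}G|,\qquad \Omega(z)=(zI-A)Q^{-1}(zI-A)^*+BR^{-1}B', \tag{5}
$$
and $\Omega\succ0$ on the unit circle by stabilizability.

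**Proposition 3 (Steady-state solution).** *Let Assumption 1 hold.*

1. *$\bar\gamma>0$ and $\gamma_{\rm nc}\le\bar\gamma\le\gamma_\infty<\infty$.*
2. *For $\lambda>\bar\gamma$ there is a smallest feasible matrix $\bar P(\lambda)$. It is nonincreasing in $\lambda$, and it satisfies $|G'\bar PG|\le\bar\gamma$ and $\bar P=Q+A'\bar YA$, where $\bar Y(\lambda)=Y(\lambda,\bar P(\lambda))$.*
3. *The function $\bar L(\lambda)=\frac12\xi'\bar P(\lambda)\xi+\frac\lambda2$ is convex and has a unique minimizer $\bar\lambda$ on $[\bar\gamma,\infty)$.*
4. *$\gamma_\infty=\bar\gamma$ if $P_f=0$, or if $\Pi_\circ=\lim_{\lambda\downarrow\bar\gamma}\bar P(\lambda)$ is finite and $P_f\preceq\Pi_\circ$.*

**Proof sketch.** The recursion started at zero stays below every feasible matrix and converges to $\bar P(\lambda)$. See Section 7.1.

Thus $\bar\lambda$ is the steady-state multiplier, and $\bar L(\bar\lambda)$ is the steady-state cost.

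### 3.2 System Classes

The classification in [13] presupposes that the Riccati equation can be evaluated at the critical level. We make this explicit.

**Definition 4 (System classes).** *A system is* regular *if $\Pi_\circ$ is finite and $I+S(\bar\gamma)\Pi_\circ$ is invertible. A regular system is* degenerate *if $|G'\Pi_\circ G|<\bar\gamma$, and* nondegenerate *if equality holds.*

The main result, Proposition 6, does not use the following assumption.

**Assumption 5.** *The system is regular, $Q\succ0$, and $0\prec P_f\preceq\Pi_\circ$.*

## 4 Infinite Horizon SiDAR Solution

The limit problem is the minimization of $\bar L$ over $[\gamma_\infty,\infty)$. Its multiplier, cost and control are
$$
\lambda_\infty^*=\max\{\bar\lambda,\gamma_\infty\},\qquad V_\infty^*=\bar L(\lambda_\infty^*),\qquad u_\infty^*=-\lim_{\lambda\downarrow\lambda_\infty^*}R^{-1}B'\bar Y(\lambda)Ax_0.
$$
The terminal penalty enters only through the number $\gamma_\infty$.

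**Proposition 6 (Convergence: all systems).** *Let Assumption 1 hold. The limit defining $u_\infty^*$ exists. There are $c$ and $N_0$ such that, for all $N\ge N_0$, $x_0\in\mathbb R^n$ and $\alpha>0$,*
$$
\begin{aligned}
|\lambda_N^*-\lambda_\infty^*|&\le c\,\epsilon\,(1+|\xi|),\\
|V_N^*-V_\infty^*|&\le c\,\epsilon\,(1+|\xi|^2),\\
|u_N^*-u_\infty^*|&\le c\,\sqrt\epsilon\,(\sqrt\alpha+|x_0|),
\end{aligned} \tag{6}
$$
*where one may take*

1. *$\epsilon=N^{-2}$ in all cases;*
2. *$\epsilon=\tau^N$ for some $\tau<1$, if $\gamma_\infty>\gamma_{\rm nc}$.*

*The limits are the steady-state multiplier, cost and control for every $x_0$ if and only if $\gamma_\infty=\bar\gamma$.*

**Proof sketch.** Up to a constant, $Y_N$ is the Stieltjes transform of a positive matrix measure. The moments of this measure, up to an order proportional to $N$, are exponentially close to their limits. A polynomial of that degree fits between $1/((1+\epsilon)\lambda-t)$ and $1/(\lambda-t)$ with $\epsilon$ of order $N^{-2}$. This compares the two scalar problems and their derivatives. A localization argument bounds $\gamma_\infty-\gamma_N$. See Section 7.1.

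**Remark 7 (Scope of the steady-state problem).** For a degenerate system with $P_f\preceq\Pi_\circ$, the steady-state problem gives the limiting multiplier, cost and control at every state. This includes the region excluded in [13, Remark 16]. The discrepancy found there concerns only the matrix $\Pi_0$.

The next result gives conditions under which that matrix converges as well.

**Proposition 8 (Convergence: Riccati matrix).** *Let Assumption 1 hold, and fix $r,\eta>0$. For large $N$,*
$$
|\lambda_N^*-\bar\lambda|+|\Pi_0(\lambda_N^*)-\bar P(\bar\lambda)|\le c\,\tau^N
$$
*uniformly on each of the following sets, with $c$ and $\tau$ depending also on $r$ and $\eta$:*

1. *the states with $|\xi|\le r$ and $\bar\lambda\ge\gamma_\infty+\eta$;*
2. *all states with $|\xi|\le r$, if Assumption 5 holds and $\bar\gamma>\gamma_{\rm nc}$.*

**Proof sketch.** In both cases the multiplier stays away from the support of the measures, so a power series applies. See Section 7.1.

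For the degenerate case, let $\Lambda_p$ be the largest constant such that
$$
\int_0^1|f^{(p)}|^2\ge\Lambda_p\int_0^1|f|^2
$$
whenever $f,\dots,f^{(p-1)}$ vanish at $0$ and at $1$. Let $\Lambda_p^\circ$ be the largest constant when they are required to vanish only at $0$. In particular, $\Lambda_1=\pi^2$ and $\Lambda_1^\circ=\pi^2/4$. At $x_0=0$ we have $\lambda_N^*=2V_N^*=\gamma_N$.

**Proposition 9 (Exact rate: degenerate systems).** *Let Assumptions 1 and 5 hold, and let the system be degenerate.*

1. *$\gamma_{\rm nc}=\bar\gamma$, and $\varphi$ attains this value at finitely many points $z=e^{i\theta_z}$. Near each of them, $\bar\gamma-\varphi(\theta)\sim a_z(\theta-\theta_z)^{2p_z}$ with $a_z>0$ and an integer $1\le p_z\le n$.*
2. *Put $p=\max_zp_z$ and $a=\min\{a_z:p_z=p\}$. Every limit point of $N^{2p}(\bar\gamma-\gamma_N)$ in $[0,\infty]$ lies in $[a\Lambda_p^\circ,a\Lambda_p]$, and*
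$$
\lim_{N\to\infty}N^{2p}(\bar\gamma-\gamma_N)=\begin{cases}a\Lambda_p&\text{if }P_f\prec\Pi_\circ,\\ a\Lambda_p^\circ&\text{if }P_f=\Pi_\circ.\end{cases} \tag{7}
$$
3. *In either case of (7), for each $0<\eta<1/2$ and uniformly for bounded $\xi$,*
$$
\max_{\eta N\le k\le(1-\eta)N}|\Pi_k(\lambda_N^*)-\bar P(\bar\lambda)|\to0.
$$

**Proof sketch.** Completing the square at the critical level writes $1/\gamma_N-1/\bar\gamma$ in terms of the energy needed to drive the critical closed loop. Its longest Jordan chains on the unit circle act as $p$-fold integrators, and distinct frequencies decouple in the limit. See Section 7.1.

**Remark 10 (Turnpike).** Item 3 proves the plateau seen in [13] and places it at the steady-state matrix. Item 1 explains why Proposition 6 gives no exponential rate here: advance knowledge of the disturbance does not lower the attenuation level of these systems.

## 5 Examples

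### 5.1 Scalar Cases

**System 1** of [13] has $A=B=G=Q=R=1$. It is nondegenerate, with $\bar\gamma=\Pi_\circ=2$ and $\gamma_{\rm nc}=1$. The convergence in (6) is therefore exponential for every $P_f$.

Take $P_f=3$. For $\lambda>3$ the recursion maps $(0,3]$ into $(1,2)$, so $\gamma_N=3$ for all $N$. At the origin, $\lambda_N^*=3\ne2=\bar\lambda$. Hence Proposition 12 of [13] needs a condition on $P_f$. Its proof uses $P_f\preceq\overline\Pi$.

**System 2** of [13] has $A=1/2$, $B=G=R=1$, $Q=1/5$ and $P_f=1/4$. It is degenerate, with $\bar\gamma=4/9$ and $\Pi_\circ=2/5$. By (5), $\varphi(\theta)=1/(29/4-5\cos\theta)$, so $p=1$ and $a=40/81$. At the origin,
$$
\lambda_N^*=\frac49-\frac{40\pi^2}{81N^2}+o(N^{-2}).
$$
The rate $N^{-2}$ for the multiplier and the cost is therefore sharp.

For $\lambda<4/9$ the recursion has no fixed point in $[0,\lambda)$, so its iterates increase. The feasibility bound is then reached at the last step, $P_{N-1}(\gamma_N)=\gamma_N$. This gives
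$$
\Pi_0(\gamma_N)=\tfrac15+\tfrac14=\tfrac9{20}\ne\Pi_\circ\quad\text{for every }N. \tag{8}
$$

### 5.2 Multivariable Cases

**Every $p$ occurs.** Let $n=p+1$, $B=0$, $R=1$ and $x^+=(w,x_1,\dots,x_{n-1})$. Let $b$ be the coefficient vector of $((1-z)/2)^p$, and put $Q=2I-bb'\succ0$. Then $\varphi(\theta)=2n-\sin^{2p}(\theta/2)$.

The pair $\lambda=2n$, $\Pi=2\operatorname{diag}(n,n-1,\dots,1)-bb'$ satisfies (4) with slack $(b'x^+)^2$. Hence $\bar\gamma=2n$ and $G'\Pi_\circ G\le2n-4^{-p}$, so the system is degenerate. For $0\prec P_f\prec\Pi_\circ$ we obtain $\bar\gamma-\gamma_N\sim4^{-p}\Lambda_pN^{-2p}$.

**Nondegeneracy does not give convergence of $\Pi_0$ to the steady state.** Consider the scalar system $A=9/10$, $B=G=1$, $Q=2/45$, $R=40/81$, $P_f=1/4$. Here $\gamma_{\rm nc}=4/9$, and $(4/9,4/9)$ is feasible with $K=-9/10$. The only fixed point at this level is $4/9$. Thus $\bar\gamma=\Pi_\circ=4/9$.

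In Lemma 16 this system has $F=1$, $D=81/4$ and $E_f>0$. The Cauchy–Schwarz inequality gives $|v_k|^2\le((N-k)/D+1/E_f)\,\mathcal E_N(v)$, so $\liminf N^2\delta_N\ge81/2$. For System 2, $N^2\delta_N\to5\pi^2/2<81/2$. The direct sum of the two systems therefore has the bound $\gamma_N$ of System 2 for large $N$.

This sum is nondegenerate, meets all assumptions of [13], and has $P_f\prec\Pi_\circ=\operatorname{diag}(2/5,4/9)$. Yet by (8), $\Pi_0(\lambda_N^*)$ does not tend to $\Pi_\circ$ at the origin. So nondegeneracy cannot replace the condition $\bar\gamma>\gamma_{\rm nc}$ in Proposition 8.

## 6 Summary

Under Assumption 1, the multiplier, cost and first control of the SiDAR converge at every state. The limit is the steady-state solution with the multiplier restricted to $[\gamma_\infty,\infty)$. Convergence slower than exponential is possible only if $\gamma_{\rm nc}=\bar\gamma=\gamma_\infty$. Table 1 collects the rates.

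The rate $N^{-1}$ for the control is not claimed to be sharp. For large terminal penalties, $\gamma_\infty$ is obtained as a limit and no closed formula is given.

**Table 1.** Convergence under Assumption 1.

| Case | Multiplier and cost | Matrix $\Pi_0$ |
|---|---|---|
| All systems | $O(N^{-2})$ | Exponential where $\bar\lambda>\gamma_\infty$ |
| $\gamma_\infty>\gamma_{\rm nc}$ | Exponential | Exponential at all states under Assumption 5 |
| Degenerate, with Assumption 5 | Exact order $N^{-2p}$ at the origin | Can miss $\Pi_\circ$ at the origin |

## 7 Appendix

We use one standard fact about the linear quadratic regulator (LQR) [9]. If $(A,B)$ is stabilizable, $(A,Q)$ is detectable and $R\succ0$, the LQR Riccati iteration converges geometrically from every positive semidefinite matrix to the same limit, and the limiting closed loop is Schur stable.

For $d=(d_0,\dots,d_N)$, define the symmetric matrix $\Gamma_N\succeq0$ by
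$$
d'\Gamma_Nd=\min_{\mathbf u}\Big[\sum_{k<N}\big(|x_k|_Q^2+|u_k|_R^2\big)+|x_N|_{P_f}^2\Big],\quad x_0=d_0,\quad x_k=Ax_{k-1}+Bu_{k-1}+d_k.
$$
This is the cost when $d$ is known in advance. Put
$$
H_N=[G'\Gamma_N(i,j)G]_{0\le i,j\le N},\quad T_N=[G'\Gamma_N(i,j)G]_{1\le i,j\le N},\quad C_N=[G'\Gamma_N(i,1)]_{1\le i\le N}.
$$

The first lemma shows that distant stages interact weakly.

**Lemma 11 (Locality).** *Let Assumption 1 hold. There are $\sigma\in(0,1)$ and blocks $\Gamma_\infty(i,j)$, the latter independent of $P_f$, such that for $0\le j\le i\le N$ and $s\ge0$:*

- (a) $|\Gamma_N(i,j)|\le c\sigma^{i-j}$;
- (b) $|\Gamma_N(i,j)-\Gamma_\infty(i,j)|\le c\sigma^{N-i}$;
- (c) $|\Gamma_{N+s}(i+s,j+s)-\Gamma_N(i,j)|\le c\sigma^j$.

*There is also a shift invariant operator $\Theta$ on two-sided square summable sequences with $|\Theta|=\gamma_{\rm nc}$ and $|G'\Gamma_\infty(i,j)G-\Theta(i,j)|\le c\sigma^j$.*

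**Proof.** Let $X_k$ and $K_k$ be the LQR matrix and gain at stage $k$, with $X_N=P_f$. Put $R_k=R+B'X_{k+1}B$ and $\Psi(i,j)=(A+BK_{i-1})\cdots(A+BK_j)$. With $u_k=K_kx_k+\tilde u_k$, the cost equals
$$
\sum_{k=0}^N\big(2d_k'X_kx_k-d_k'X_kd_k\big)+\sum_{k<N}|\tilde u_k|_{R_k}^2 .
$$
Minimizing over $\tilde u$ gives, for $i\ge j$,
$$
\Gamma_N(i,j)=X_i\Psi(i,j)-\sum_{l=1}^jX_i\Psi(i,l)BR_{l-1}^{-1}B'\Psi(j,l)'X_j. \tag{9}
$$
The stage $k$ data depend only on $N-k$ and lie within $c\sigma^{N-k}$ of their stationary values. In a suitable norm, all but a fixed number of the factors of $\Psi$ are uniform contractions. Hence $|\Psi(i,j)|\le c\sigma^{i-j}$, which gives (a).

Define $\Gamma_\infty$ by (9) with the stationary data. By telescoping, $\Psi(i,l)$ differs from its stationary value by at most $c\sigma^{i-l}\sigma^{N-i}$, which gives (b). The two sides of (c) differ only by the terms of (9) with $l\le0$ after reindexing, and these sum to at most $c\sigma^j$.

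To obtain $\Theta$, use stationary data, let $l$ run from $-\infty$, and multiply by $G'$ and $G$. The same computation shows that $\mathbf w'\Theta\mathbf w$ is the least cost over two-sided square summable trajectories driven by $\mathbf w$. Parseval's identity gives $|\Theta|=\gamma_{\rm nc}$. ∎

The next lemma uses the familiar link between Riccati recursions and indefinite quadratic forms [10].

**Lemma 12 (Spectral representation).** *The admissible multipliers for horizon $N$ are those above $\gamma_N=\max_{k<N}|H_k|$. Moreover $|T_N|\le\gamma_N$, and for $\lambda>\gamma_N$,*
$$
Y_N(\lambda)=\Gamma_N(1,1)+C_N'(\lambda I-T_N)^{-1}C_N=\Gamma_N(1,1)+\int\frac{d\nu_N(t)}{\lambda-t}, \tag{10}
$$
*where $\nu_N$ is a positive semidefinite matrix measure on $[0,|T_N|]$.*

**Proof.** Choosing $u_0=0$ shows $T_N\preceq H_{N-1}$. We use induction on $N$, starting from $H_0=G'P_fG$.

Let $\lambda$ be admissible for $N$, so that $\lambda>|T_N|$. Consider $2V-|x_0|_Q^2-\lambda\|\mathbf w\|^2$, with $Ax_0$ replaced by an arbitrary vector $y$. Minimizing over $\mathbf u$ leaves
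$$
y'\Gamma_N(1,1)y+2\mathbf w'C_Ny-\mathbf w'(\lambda I-T_N)\mathbf w .
$$
So there is a unique stationary point, and its value is the quadratic form of the middle expression in (10). Eliminating $(u_k,w_k)$ backward with (2) shows that the same value is $y'Y_N(\lambda)y$. The spectral theorem for $T_N$ gives $\nu_N$.

It follows that the Schur complement of $\lambda I-T_N$ in $\lambda I-H_N$ is $\lambda I-G'P_N(\lambda)G$. Hence $\lambda$ is also admissible for $N+1$ exactly when $\lambda>|H_N|$. ∎

By Lemma 11(a), the norms of $H_N$, $T_N$ and $C_N$ are bounded. The blocks $\Gamma_\infty$ define bounded operators $T_\infty\succeq0$ and $C_\infty$ in the same way. These define a measure $\nu_\infty$ and, through (10), a function $Y_\infty$. None of them depends on $P_f$.

**Lemma 13 (Moments).** *Let Assumption 1 hold. For all $j\ge0$,*
$$
\Big|\int t^j\,d(\nu_N-\nu_\infty)\Big|\le c^{j+1}\sigma^{N/2}.
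$$
*Consequently $\nu_N\to\nu_\infty$ weakly. Moreover, for each $c_0\ge1$ there is $\kappa>0$ such that, with $\ell=\lceil\kappa N\rceil$,*
$$
\Big|\int\psi\,d(\nu_N-\nu_\infty)\Big|\le c\,\sigma^{N/4} \tag{11}
$$
*for every polynomial $\psi$ of degree at most $4\ell$ whose absolute coefficients sum to at most $c_0^\ell$. In (11), $c$ may depend on $c_0$.*

**Proof.** The moment $C_N'T_N^jC_N$ is the sum of
$$
\Gamma_N(1,i_1)GG'\,\Gamma_N(i_1,i_2)GG'\cdots\Gamma_N(i_{j+1},1)
$$
over index paths, and similarly for $N=\infty$. A path that goes beyond $N/2$ has total length at least $N-2$. Use half of the decay in Lemma 11(a) to sum over such paths. They contribute at most $c^{j+1}\sigma^{N/2}$ to either moment.

On the other paths, replace the factors $\Gamma_N$ by $\Gamma_\infty$ one at a time. Each replaced factor changes by at most $c\sigma^{N/2}$ by (b). The remaining $j+1$ factors have sum at most $c^{j+1}$ over the indices by (a). This proves the moment bound.

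All the measures live on one compact interval, so weak convergence follows. The left side of (11) is at most $c_0^\ell c^{4\ell+1}\sigma^{N/2}$, which gives (11) for small $\kappa$. ∎

The proof of the next lemma borrows two devices from the theory of Schrödinger operators: IMS localization [7] and the Combes–Thomas weight [6].

**Lemma 14 (Feasibility bounds).** *Under Assumption 1, $\gamma_\infty-\gamma_N\le cN^{-2}$. If $\gamma_\infty>\gamma_{\rm nc}$, then $\gamma_\infty-\gamma_N\le c\tau^N$.*

**Proof.** Let $N$ be large, $M\ge N$ and $\ell=\lfloor N/8\rfloor$. For each integer $a$, put $\chi_a(i)=\cos\big(\frac\pi2(i/\ell-a)\big)$ if $|i/\ell-a|\le1$, and $\chi_a(i)=0$ otherwise. Then $\sum_a\chi_a^2=1$, and
$$
1-\sum_a\chi_a(i)\chi_a(j)=\frac12\sum_a\big(\chi_a(i)-\chi_a(j)\big)^2\le c\,\frac{|i-j|^2}{N^2}.
$$
Regard $\chi_a$ as a diagonal matrix. Row sums and Lemma 11(a) give $|H_M-\sum_a\chi_aH_M\chi_a|\le cN^{-2}$. So $|H_M|$ exceeds by at most $cN^{-2}$ the largest norm of a principal submatrix on an index interval $J$ of diameter at most $N/4$.

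Each such submatrix is within $cN\sigma^{N/4}$ of a principal submatrix of $H_N$. If $J\subseteq[0,3N/4]$, this follows from (b). Otherwise $\min J>N/2$, and we put $s=\min\{\min J-\lceil N/4\rceil,\ M-N\}$. By (c) we may pass to $H_{M-s}$ on $J-s$. Then either $M-s=N$, or $J-s\subseteq[0,3N/4]$ and (b) applies. Thus $|H_M|\le|H_N|+cN^{-2}$ for all $M\ge N$, which proves the first claim.

For the second claim, fix $\gamma_{\rm nc}<\gamma''<\gamma'<\gamma_\infty$. Let $N$ be large with $\gamma_{N+2}>\gamma_{N+1}$. Then $H=H_{N+1}$ has norm $\gamma_{N+2}\ge\gamma'$. Let $v$ be a unit eigenvector for this eigenvalue, and put $\operatorname{dist}(i)=\min\{i,N+1-i\}$.

On $J=\{i:\operatorname{dist}(i)\ge s\}$, the blocks of $H-\Theta$ are bounded by $c\min\{\sigma^s,\sigma^{|i-j|}\}$. Fix $s$, independently of $N$, so that the submatrix of $H$ on $J$ has norm at most $\gamma''$. Let $W=\operatorname{diag}(e^{\kappa\operatorname{dist}(i)})$. By (a), a small fixed $\kappa>0$ gives $|WHW^{-1}-H|\le(\gamma'-\gamma'')/2$. Restricting $|H|\,Wv=(WHW^{-1})Wv$ to $J$ yields
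$$
\gamma'\|(Wv)_J\|\le\tfrac12(\gamma'+\gamma'')\|(Wv)_J\|+ce^{\kappa s}.
$$
Hence $\|Wv\|\le c$, and the part of $v$ with $\operatorname{dist}(i)>N/4$ is exponentially small.

Set that part to zero and delete one middle block. The result is a trial vector for $H_N$ of norm at most one. Compare its quadratic form with that of $H$, using (b) on the left end, (c) on the right end, and (a) between the ends. This gives $|H_N|\ge|H|-c\tau^N$. Thus $\gamma_{N+2}-\gamma_{N+1}\le c\tau^N$ for all large $N$, and summation finishes the proof. ∎

The last two lemmas use Proposition 3 and the identity $\bar Y=Y_\infty$ from its proof. That proof relies only on Lemmas 11–13.

**Lemma 15 (Comparison).** *Let Assumption 1 hold, let $0<\epsilon\le1$, and put $\beta=1+\epsilon$. Suppose that $\gamma_\infty-\gamma_N$ and $|\Gamma_N(1,1)-\Gamma_\infty(1,1)|$ are at most $c\epsilon$. Suppose also that for each $\lambda>\gamma_\infty$ there is a continuous function $r_\lambda$ on $[0,\gamma_\infty]$ with*
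$$
\frac1{\beta\lambda-t}\le r_\lambda(t)\le\frac1{\lambda-t},\qquad\Big|\int(\lambda r_\lambda)^j\,d(\nu_N-\nu_\infty)\Big|\le\epsilon^2\quad(j=1,2). \tag{12}
$$
*Then $u_\infty^*$ exists and (6) holds.*

**Proof.** Put $y=A\xi$ and $L_\infty=\bar L$. Let $(a,b)$ be either ordering of $(N,\infty)$. Define
$$
h_a(\lambda)=\Big(\int\frac{\lambda^2}{(\lambda-t)^2}\,y'd\nu_a\,y\Big)^{1/2}.
$$
This function is nonincreasing, and $2\,dL_a/d\lambda=1-h_a^2/\lambda^2$. Hence
$$
\lambda_a^*=\inf\{\lambda>\gamma_a:h_a(\lambda)\le\lambda\}\le\gamma_\infty+c|y|. \tag{13}
$$
Put $\hat\lambda_b=\max\{\lambda_b^*,\gamma_\infty\}$, so that $\hat\lambda_b\le\lambda_b^*+c\epsilon$.

**Multiplier.** By (12), $h_a(\beta\lambda)\le\beta(h_b(\lambda)+\epsilon|y|)$ for $\lambda>\gamma_\infty$. If $\lambda>\hat\lambda_b+\epsilon|y|$, then
$$
h_b(\lambda)\le h_b(\lambda-\epsilon|y|)\le\lambda-\epsilon|y|,
$$
and so $h_a(\beta\lambda)\le\beta\lambda$. Thus $\lambda_a^*\le\beta(\hat\lambda_b+\epsilon|y|)$. With (13), this gives the first bound.

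**Cost.** By (12), $L_a(\beta\lambda)\le L_b(\lambda)+\epsilon\lambda/2+c\epsilon|y|^2$ for $\lambda>\gamma_\infty$. Let $\lambda\downarrow\hat\lambda_b$. Since $dL_b/d\lambda\le1/2$, we have $L_b(\hat\lambda_b)\le V_b^*+c\epsilon$. This gives the second bound.

**Control.** Write $s=\lambda_a^*-t$. By (13) and monotone convergence, $\int s^{-2}\,y'd\nu_a\,y\le1$. In particular $\nu_a(\{\lambda_a^*\})y=0$. The Cauchy–Schwarz inequality and dominated convergence show that $u_a^*$ exists and that
$$
u_a^*=-\sqrt\alpha\,R^{-1}B'\Big(\Gamma_a(1,1)y+\int_{s>0}\frac{d\nu_a\,y}{s}\Big).
$$
Take $\lambda=\max\{\lambda_N^*,\lambda_\infty^*\}+\epsilon$. By the first bound, $\beta\lambda\le\lambda_a^*+\eta$ with $\eta=c\epsilon(1+|\xi|)$. So $0\le1/s-r_\lambda\le\eta/(s(s+\eta))$. For a unit vector $e$, the Cauchy–Schwarz inequality and (3) give
$$
\begin{aligned}
\Big|\int_{s>0}\Big(\frac1s-r_\lambda\Big)e'B'd\nu_a\,y\Big|^2&\le\int\frac{\eta^2}{(s+\eta)^2}\,e'B'd\nu_a\,Be\\
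&\le\eta\,e'B'Y_a(\lambda_a^*+\eta)Be\le\eta|R|.
\end{aligned}
$$
Replace $1/s$ by $r_\lambda$ in both $u_N^*$ and $u_\infty^*$, and apply (12). This gives the third bound. ∎

The final lemma completes the square at the critical level.

**Lemma 16 (Factorization).** *Let Assumptions 1 and 5 hold. Put $S=S(\bar\gamma)$, $Z=\Pi_\circ^{-1}$, and*
$$
E_0=Z-GG'/\bar\gamma,\quad E_f=P_f^{-1}-Z,\quad D=Z+S+AQ^{-1}A',\quad F=D^{-1}AQ^{-1}.
$$

1. *$E_0\succeq0$, $E_f\succeq0$, $Z+S\succ0$ and $\rho(F)\le1$.*
2. *$\varphi(\theta)=\bar\gamma$ if and only if $e^{i\theta}$ is an eigenvalue of $F$. The corresponding eigenvectors satisfy $G'v\ne0$. At all other $\theta$,*
$$
\frac1{\varphi(\theta)}-\frac1{\bar\gamma}=|G'(e^{i\theta}I-F)^{-1}D^{-1/2}|^{-2}. \tag{14}
$$
3. *With $\mathcal E_N(v)=|v_0|_{E_0}^2+\sum_{k=1}^N|v_k-Fv_{k-1}|_D^2+|v_N|_{E_f}^2$, and the minimum taken over complex sequences,*
$$
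\delta_N:=\frac1{|H_N|}-\frac1{\bar\gamma}=\min_v\frac{\mathcal E_N(v)}{\sum_{k=0}^N|G'v_k|^2}. \tag{15}
$$
*The same formula holds for $T_{N+1}$ in place of $H_N$, with $Z+S$ in place of $E_0$.*

**Proof.** Proposition 3 gives $E_0\succeq0$, and Assumption 5 gives $E_f\succeq0$. The matrix $Z+S=E_0+BR^{-1}B'$ is positive semidefinite, and it is invertible by regularity. By continuity, $\Pi_\circ=Q+A'(Z+S)^{-1}A$. The matrix inversion lemma then gives $Z=Q^{-1}-F'DF$, and therefore
$$
|v-A'v^+|_{Q^{-1}}^2+(v^+)^*Sv^+=|v^+-Fv|_D^2+|v|_Z^2-|v^+|_Z^2. \tag{16}
$$

For $\lambda>\bar\gamma$, put $A_\lambda=(I+S(\lambda)\bar P)^{-1}A$. With a dot for $d/d\lambda$, the fixed point equation and its derivative read
$$
\bar P=Q+A_\lambda'\big(\bar P+\bar PS(\lambda)\bar P\big)A_\lambda,\qquad \dot{\bar P}=A_\lambda'\big(\dot{\bar P}-\lambda^{-2}\bar PGG'\bar P\big)A_\lambda .
$$
So $X=\bar P-\lambda\dot{\bar P}\succ0$ satisfies $X=Q+A_\lambda'(X+\bar PBR^{-1}B'\bar P)A_\lambda$, and $A_\lambda$ is Schur stable. From $D(Z+S)^{-1}A=AQ^{-1}\Pi_\circ$ we get $F=\Pi_\circ A_{\bar\gamma}\Pi_\circ^{-1}$. Hence $\rho(F)\le1$.

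Taking $v^+=zv$ with $|z|=1$ in (16) gives $\Omega(z)-GG'/\bar\gamma=(zI-F)^*D(zI-F)$. By (5), $1/\varphi=\min_v v^*\Omega v/|G'v|^2$. Since $\Omega\succ0$, item 2 follows.

The definition of $\Gamma_N$ is a least norm problem with definite weights, so
$$
v^*\Gamma_N^{-1}v=\sum_{k=1}^N\big(|v_{k-1}-A'v_k|_{Q^{-1}}^2+|B'v_k|_{R^{-1}}^2\big)+|v_N|_{P_f^{-1}}^2 .
$$
Also $1/|H_N|=\min_v v^*\Gamma_N^{-1}v/\sum_k|G'v_k|^2$. Summing (16) gives (15). For $T_{N+1}$, one more control acts on the first constraint, which adds $|B'v_0|_{R^{-1}}^2$. ∎

### 7.1 Proofs of Main Results

**Proof of Proposition 2.** By (10), $L_N$ is either strictly convex or affine with slope $1/2$, and it tends to infinity. So its minimizer exists and is unique. For $\lambda>\gamma_N$, the feedback from (2) guarantees $2V\le x_0'P_N(\lambda)x_0+\lambda\|\mathbf w\|^2$. Thus $V_N^*\le L_N(\lambda_N^*)$.

Put $\mathbf z(\lambda)=(\lambda I-T_N)^{-1}C_NAx_0$, so that $2\,dL_N/d\lambda=1-\|\mathbf z(\lambda)\|^2/\alpha$. This rational function is bounded to the right of $\lambda_N^*$, so it has a limit $\mathbf z$ there. We have $\|\mathbf z\|^2\le\alpha$, with equality if $\lambda_N^*>\gamma_N$. The proof of Lemma 12 gives
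$$
\min_{\mathbf u}2V(x_0,\mathbf u,\mathbf z)=2\alpha L_N(\lambda_N^*)-\lambda_N^*(\alpha-\|\mathbf z\|^2), \tag{17}
$$
and the unique minimizer starts with $u_N^*$. If $\|\mathbf z\|^2=\alpha$, both claims follow.

Otherwise $\lambda_N^*=|H_k|$ for some $k<N$. Place a unit top eigenvector of $H_k$ on the last $k+1$ stages to form a disturbance $\mathbf v$. The equation $\|\mathbf z+t\mathbf v\|^2=\alpha$ has one root of each sign. Choose $t$ at random between these roots with mean zero. Then $\mathbb E\,t^2=\alpha-\|\mathbf z\|^2$.

Any policy answers these two disturbances with controls $\bar{\mathbf u}+t\tilde{\mathbf u}$. By causality, $\tilde{\mathbf u}$ vanishes through stage $N-k-1$, so $2V(0,\tilde{\mathbf u},\mathbf v)\ge|H_k|$. By (17),
$$
\mathbb E\,V=V(x_0,\bar{\mathbf u},\mathbf z)+\mathbb E\,t^2\;V(0,\tilde{\mathbf u},\mathbf v)\ge\alpha L_N(\lambda_N^*).
$$
Equality forces $\bar{\mathbf u}$ to be the minimizer in (17). ∎

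**Proof of Proposition 3.** Let $\gamma^0$ be the value of $\gamma_\infty$ for $P_f=0$. The matrices $H_k$ are monotone in $P_f$ and bounded, so $\gamma^0\le\gamma_\infty<\infty$. If $QA^kG\ne0$ then $H_{k+1}\ne0$, so $\gamma^0>0$. Each finite section of $\Theta$ is a limit of principal submatrices of the $H_N$, so $\gamma_{\rm nc}\le\gamma^0$.

Let $(\lambda,\Pi)$ be feasible. Then
$$
|G'\Pi G|\le\lambda,\qquad Q+A'Y(\mu,\Pi)A\preceq\Pi\quad\text{for all }\mu>\lambda. \tag{18}
$$
If $P_f\preceq\Pi$, induction gives $P_N(\mu)\preceq\Pi$ for all $N$, and so $\gamma_\infty\le\lambda$. In particular $\gamma^0\le\bar\gamma$.

Now take $P_f=0$ and $\lambda>\gamma^0$. By Lemma 13, $\nu_\infty$ is supported in $[0,\gamma^0]$ and $P_N(\lambda)\to\bar P(\lambda):=Q+A'Y_\infty(\lambda)A$. For $\gamma^0<\mu<\lambda$ we have $|G'P_N(\lambda)G|\le|G'P_N(\mu)G|<\mu$. Hence $|G'\bar P(\lambda)G|\le\gamma^0<\lambda$, and we may pass to the limit in the recursion. This gives $Y_\infty=\bar Y$ and shows that $(\lambda,\bar P(\lambda))$ is feasible. So $\gamma^0=\bar\gamma$.

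Minimality follows from $\bar P(\mu)\preceq\Pi$ by letting $\mu\downarrow\lambda$. Monotonicity and item 3 follow from (10), as for $L_N$. Finally, if $\Pi_\circ$ is finite, then (18) holds for $(\bar\gamma,\Pi_\circ)$ by continuity. This proves item 4. ∎

**Proof of Proposition 6.** We verify the hypotheses of Lemma 15. Those on $\gamma_N$ and $\Gamma_N(1,1)$ follow from Lemmas 14 and 11. It remains to construct $r_\lambda$. Let $\ell=\lceil\kappa N\rceil$, with $\kappa$ small enough for (11) to apply to the polynomials below.

**General case.** Take $\epsilon=\ell^{-2}$. For $s=\sin^2\phi\in(0,1]$, consider the Fejér kernel
$$
g(s)=\frac{\sin^2(2\ell\phi)}{4\ell^2\sin^2\phi}=\frac{1-\mathsf T_{2\ell}(1-2s)}{8\ell^2s},
$$
where $\mathsf T_{2\ell}$ is the Chebyshev polynomial. It is a polynomial with $g(0)=1$. Since $|\sin\ell\phi|\le\ell|\sin\phi|$,
$$
0\le g(s)(1+\ell^2s)\le\cos^2(\ell\phi)\big(1+\sin^2(\ell\phi)\big)\le1 .
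$$
So the polynomial $r(s)=(1-g(s))/s$ satisfies $1/(s+\epsilon)\le r(s)\le1/s$. The function $r_\lambda(t)=\lambda^{-1}r(1-t/\lambda)$ therefore satisfies the pointwise bounds in (12).

The polynomial $\lambda r_\lambda$ has degree less than $2\ell$. By the Chebyshev recurrence, its absolute coefficients sum to at most $c^\ell$, uniformly in $\lambda>\gamma_\infty>0$. Thus (11) applies to $\lambda r_\lambda$ and to its square, and gives the integral bounds in (12) for large $N$. This proves item 1.

**Case $\gamma_\infty>\gamma_{\rm nc}$.** By Lemma 11, $T_\infty$ differs from a compression of $\Theta$ by blocks bounded by $c\min\{\sigma^j,\sigma^{i-j}\}$ for $i\ge j$. The difference is Hilbert–Schmidt, so the spectrum of $T_\infty$ above $\gamma_{\rm nc}$ consists of isolated points. Hence $\nu_\infty$ is supported in $[0,\hat\gamma]\cup\{\gamma_\infty\}$ for some $\hat\gamma<\gamma_\infty$.

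The polynomial $\omega(t)=(t/\gamma_\infty)^\ell(\gamma_\infty-t)$ is nonnegative on $[0,\gamma_\infty]$, and its $\nu_\infty$ integral is exponentially small. By (11), so is its $\nu_N$ integral.

Put $\mu=\beta\lambda$, $r_\lambda(t)=1/(\mu-t)$, $f=\mu r_\lambda$ and
$$
\psi(t)=\sum_{j<\ell}(t/\mu)^j+(t/\mu)^\ell f(\gamma_\infty).
$$
On $[0,\gamma_\infty]$ we have $f\le\psi\le f(\gamma_\infty)\le2/\epsilon$ and
$$
\psi-f=(t/\mu)^\ell\big(f(\gamma_\infty)-f(t)\big)\le c\,\epsilon^{-2}\omega .
$$
Applying (11) to $\epsilon\psi$ and its square, we obtain
$$
\Big|\int f^j\,d(\nu_N-\nu_\infty)\Big|\le c\,\epsilon^{-3}\tau_1^N\quad(j=1,2),
$$
with $\tau_1<1$ independent of $\lambda$ and $\epsilon$. Take $\epsilon=\tau^N$, where $\tau<1$ exceeds $\tau_1^{1/5}$ and the rates in Lemmas 11 and 14. Since $\lambda r_\lambda=f/\beta$, (12) holds for large $N$. This proves item 2.

The last claim holds because $\bar\lambda\ge\bar\gamma$, with equality at $x_0=0$. ∎

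**Proof of Proposition 8.** Suppose that all $\nu_N$, and hence $\nu_\infty$, are supported in $[0,\hat\gamma]$. Let $J$ be a compact interval in $(\hat\gamma,\infty)$. For $\lambda\in J$, expand $(\lambda-t)^{-1}$ and $(\lambda-t)^{-2}$ in powers of $t/\lambda$ and cut at degree $\lceil\kappa N\rceil$. The tails are exponentially small, and (11) controls the polynomials. Hence
$$
|Y_N(\lambda)-Y_\infty(\lambda)|+|h_N(\lambda)-h_\infty(\lambda)|\le c\tau^N\quad\text{for }\lambda\in J,\ |\xi|\le r. \tag{19}
$$
Also, $Y_\infty$ is Lipschitz on $J$.

For item 1, take $\hat\gamma=\gamma_\infty$. By Proposition 6, both multipliers lie in a fixed such $J$ for large $N$, and they satisfy $\lambda_a^*=h_a(\lambda_a^*)$. The function $\lambda-h_\infty(\lambda)$ has slope at least one, so $|\lambda_N^*-\bar\lambda|\le|h_N(\lambda_N^*)-h_\infty(\lambda_N^*)|$. Now (19) gives the claim.

For item 2, Lemma 16 gives $\rho(F)<1$. Therefore
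$$
|v_0|_{Z+S}^2+\sum_{k=1}^N|v_k-Fv_{k-1}|_D^2\ge c\sum_{k=0}^N|v_k|^2
$$
uniformly in $N$. By item 3 of that lemma, $\hat\gamma=\sup_N|T_N|<\bar\gamma$. Proposition 6 gives exponential convergence of $\lambda_N^*$ to $\bar\lambda\ge\bar\gamma$, and (19) gives the claim for the matrix. ∎

**Proof of Proposition 9.** Degeneracy means $E_0\succ0$. So $\delta_N>0$ for all $N$, and
$$
\frac1{\gamma_N}-\frac1{\bar\gamma}=\min_{k<N}\delta_k. \tag{20}
$$

**Peaks of $\varphi$.** If $\rho(F)<1$, then (15) bounds $\delta_N$ away from zero, which contradicts $\gamma_\infty=\bar\gamma$. So $F$ has eigenvalues on the unit circle. By Lemma 16, $\gamma_{\rm nc}=\bar\gamma$ and these eigenvalues are the peaks of $\varphi$. Below, $z$ ranges over them.

Let $\mathcal P_z$ be the spectral projection of $z$, and $p_z$ the size of its largest Jordan block. The nonzero vectors in the range of $(F-zI)^{p_z-1}\mathcal P_z$ are eigenvectors, so $G'$ does not annihilate them. The leading Laurent coefficient in (14) thus gives item 1, with
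$$
a_z=\bar\gamma^2\,|G'(F-zI)^{p_z-1}\mathcal P_zD^{-1/2}|^{-2}.
$$
Put $U_z=G'(F-zI)^{p-1}\mathcal P_zD^{-1/2}$, which vanishes if $p_z<p$. Then $\max_z|U_z|^2=\bar\gamma^2/a$.

**Upper bound on $\delta_N$.** Choose $z$ and a unit vector $e$ with $|U_ze|^2=\bar\gamma^2/a$. Put $g=D^{-1/2}e$ and $g_j=(F-zI)^{p-1-j}\mathcal P_zg$ for $0\le j<p$. Let $g_p$ solve $(zI-F)g_p=(I-\mathcal P_z)g$.

Let $f$ be a smooth function on $\mathbb R$ that vanishes near $0$, and also near $1$ unless $E_f=0$. With $f_k=f(k/N)$ and $\Delta$ the forward difference, set
$$
v_k=\sum_{j=0}^pz^{k+j}(\Delta^jf_k)\,g_j .
$$
The boundary terms of $\mathcal E_N(v)$ vanish for large $N$. The remaining differences telescope:
$$
v_{k+1}-Fv_k=z^{k+p}(\Delta^pf_k)\,g+z^{k+p+1}(\Delta^{p+1}f_k)\,g_p .
$$
Since $G'g_0=U_ze$, we get
$$
\mathcal E_N(v)\sim N^{1-2p}\int_0^1|f^{(p)}|^2,\qquad \sum_k|G'v_k|^2\sim N\,\frac{\bar\gamma^2}{a}\int_0^1|f|^2 .
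$$
Such functions $f$ are dense in the relevant Sobolev space. Therefore $\limsup N^{2p}\delta_N\le a\Lambda_p/\bar\gamma^2$, and $\Lambda_p$ may be replaced by $\Lambda_p^\circ$ if $E_f=0$.

**Lower bound on $\delta_N$.** We rescale to an integral operator, as in Widom's treatment of scalar Toeplitz matrices described in [3]. Take minimizers in (15) with $\mathcal E_N(v)=1$, along a subsequence that realizes $\liminf N^{2p}\delta_N$. Put $e_k=D^{1/2}(v_k-Fv_{k-1})$. Then $|v_0|\le c$, $\sum_k|e_k|^2\le1$, and
$$
v_k=F^kv_0+\sum_{i=1}^kF^{k-i}D^{-1/2}e_i. \tag{21}
$$

For each $z$, the step function $t\mapsto\sqrt N\,z^{-k}e_k$, with $k=\lceil Nt\rceil$, has norm at most one in $L^2(0,1)$. Pass to a subsequence on which each has a weak limit $\hat e_z$. For $z\ne z'$, the functions $(z/z')^{\lceil Nt\rceil}$ integrate to zero in the limit against every fixed integrable function. Expanding the squared norm of $\sqrt N\,e_{\lceil Nt\rceil}-\sum_zz^{\lceil Nt\rceil}\hat e_z(t)$ therefore gives
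$$
\sum_z\|\hat e_z\|^2\le1. \tag{22}
$$

The Jordan form of $F$ gives
$$
G'F^jD^{-1/2}=\sum_zz^{j-p+1}\frac{j^{p-1}}{(p-1)!}U_z+O_j,\qquad\sum_{j\le N}|O_j|=O(N^{p-1}).
$$
In the two-norm of the sequence $(G'v_k)$, the remainder contributes $O(N^{p-1})$ by Young's inequality, and $v_0$ contributes $O(N^{p-1/2})$. Both are $o(N^p)$.

For $k=\lceil Nt\rceil$, the sums $N^{1/2-p}\sum_{i\le k}\frac{(k-i)^{p-1}}{(p-1)!}z^{-i}U_ze_i$ are uniformly bounded. By weak convergence they tend pointwise, and so in $L^2$, to
$$
f_z(t)=\int_0^t\frac{(t-s)^{p-1}}{(p-1)!}\,U_z\hat e_z(s)\,ds .
$$
Cross terms between distinct $z$ again vanish in the limit. Hence
$$
\frac1{N^{2p}\delta_N}=N^{-2p}\sum_k|G'v_k|^2\longrightarrow\sum_z\|f_z\|^2. \tag{23}
$$
Here $f_z^{(p)}=U_z\hat e_z$, and $f_z,\dots,f_z^{(p-1)}$ vanish at $0$. By (22) and (23), $\liminf N^{2p}\delta_N\ge a\Lambda_p^\circ/\bar\gamma^2$.

If $E_f\succ0$, then $v_N$ is bounded. For $0\le j<p$, (21) and the Jordan form give
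$$
N^{-j-1/2}z^{j-N}G'(F-zI)^{p-1-j}\mathcal P_zv_N\longrightarrow\int_0^1\frac{(1-s)^j}{j!}\,U_z\hat e_z(s)\,ds=f_z^{(p-1-j)}(1).
$$
The left side tends to zero. So $f_z,\dots,f_z^{(p-1)}$ vanish at $1$ as well, and the lower bound holds with $\Lambda_p$. Together with (20), the two bounds prove item 2.

**Turnpike.** We first show that $P_M\to\bar P$ uniformly on $[\bar\gamma,\infty)$ as $M\to\infty$. On $[\bar\gamma+s,\infty)$ with $s>0$, this follows from (10) and Lemma 13. On $[\bar\gamma,\bar\gamma+s]$, (18) gives $P_M(\bar\gamma+s)\preceq P_M(\lambda)\preceq\Pi_\circ$, and we let $s\downarrow0$.

Now let $\eta N\le M\le(1-\eta)N$ and $h=\bar\gamma-\gamma_N$. By (7), $\gamma_N-\gamma_M\ge c_\eta h$ for large $N$, with $c_\eta>0$. For $\gamma_N\le\lambda\le\bar\gamma$ and $t\le\gamma_M$, it follows that
$$
0\le\frac1{\lambda-t}-\frac1{\bar\gamma-t}\le\Big(1+\frac2{c_\eta}\Big)\Big(\frac1{\bar\gamma-t}-\frac1{\bar\gamma+h-t}\Big).
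$$
Integrating against $\nu_M$ gives
$$
0\preceq P_M(\lambda)-P_M(\bar\gamma)\preceq\Big(1+\frac2{c_\eta}\Big)\big(P_M(\bar\gamma)-P_M(\bar\gamma+h)\big)\to0 .
$$
So $P_M(\lambda)-\bar P(\max\{\lambda,\bar\gamma\})\to0$ uniformly over these $M$ and all $\lambda\ge\gamma_N$. By Proposition 6, $\lambda_N^*\to\bar\lambda$ uniformly for bounded $\xi$. Continuity of $\bar P$ on $[\bar\gamma,\infty)$ gives item 3. ∎

## References

[1] T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[2] P. Bolzern, P. Colaneri and G. De Nicolao. $H_\infty$-differential Riccati equations: convergence properties and finite escape phenomena. *IEEE Trans. Automat. Control* 42(1):113–118, 1997.

[3] A. Böttcher and H. Widom. From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger–Sobolev inequalities. arXiv:math/0412269, 2004.

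[4] W. A. van den Broek, J. C. Engwerda and J. M. Schumacher. A game theoretic approach to linear systems with $L_2$-bounded disturbances. CentER Discussion Paper 2000-38, Tilburg University, 2000.

[5] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. arXiv:1806.09222, 2018.

[6] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34:251–270, 1973.

[7] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.

[8] G. Didinsky and T. Başar. Design of minimax controllers for linear systems with non-zero initial states under specified information structures. *Int. J. Robust Nonlinear Control* 2:1–30, 1992.

[9] W. W. Hager and L. L. Horowitz. Convergence and stability properties of the discrete Riccati operator equation and the associated optimal control and filtering problems. *SIAM J. Control Optim.* 14:295–312, 1976.

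[10] B. Hassibi, A. H. Sayed and T. Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[11] M. Kac, W. L. Murdock and G. Szegő. On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* 2:767–800, 1953.

[12] D. Mannini and J. B. Rawlings. Disturbance attenuation regulator I-A: signal bound finite horizon solution. arXiv:2601.10867, 2026.

[13] D. Mannini and J. B. Rawlings. Disturbance attenuation regulator I-B: signal bound convergence and steady-state. arXiv:2601.10868, 2026.

[14] S. V. Parter. On the extreme eigenvalues of Toeplitz matrices. *Trans. Amer. Math. Soc.* 100:263–276, 1961.

[15] S. Tu, R. Boczar and B. Recht. On the approximation of Toeplitz operators for nonparametric $\mathcal H_\infty$-norm estimation. arXiv:1709.10203, 2017.
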